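# Multi-agent deployment under a delayed leader measurement: a proof without Lyapunov functionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wei, Fridman, Selivanov and Johansson modeled the deployment of agents onto a closed curve by a periodic heat equation, driven by the delayed measurement of one leader. They proved that certain linear matrix inequalities (LMIs) imply exponential stability in $\mathcal H^1$, and that suitable gains make these LMIs feasible for any decay rate if the delay is small enough. We give an elementary, self-contained proof of both assertions. Since every agent receives the same signal, the delay affects only the mean of the error, which obeys a scalar equation. For diffusion gain $a$, leader gain $K$ and delay bound $\tau_M$, this yields the decay rate $\delta$ whenever $a\ge\delta$ and $K^2\tau_M^2\mathrm e^{2\delta\tau_M}<2(1-\delta/K)$. The LMIs imply these two inequalities, as one sees by testing them on three vectors.

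## I. Introduction

A large group of agents that react to their nearest neighbors can be described by a single partial differential equation (PDE). In a deployment problem, relative measurements determine the shape of the formation but not its location. The location is supplied by a leader, whose measurement may reach the other agents with a delay.

This paper concerns the main theorem of Wei, Fridman, Selivanov and Johansson [1, Theorem 4], which treats one leader and a closed target curve. Their proof follows the method of [2], [3]. It differentiates a Lyapunov–Krasovskii functional with four terms, and then applies the descriptor method and the inequalities of Jensen, Park, Wirtinger and Halanay. Feasibility of the LMIs is deduced from results in [4]. Related work covers open curves [5] and nonlinear agents with several leaders [6]. We know of no earlier proof of the theorem by a different method.

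Our argument uses two known ideas. The first is to separate the average state from the deviations from it, as is customary in consensus problems (see, e.g., [7]). The second is the technique behind the $3/2$ stability theorem of Myshkis and Yorke [8]: go back from the first violation of a bound to the preceding zero of the solution, and integrate the equation twice. A version for measurable delays, without a prescribed decay rate, is in [9, Theorem 2.1]. We adapt this technique by using an exponential bound and a positive level in place of zero. Explicit decay rates for the same scalar equation were obtained in [10] when $K\tau_M<1$.

The contribution is to show that the stability result of [1] follows from two explicit inequalities,

$$
a\ge\delta,\qquad K^2\tau_M^2\,\mathrm e^{2\delta\tau_M}<2\Big(1-\frac{\delta}{K}\Big).\tag{1}
$$

We prove that (1) implies the decay rate $\delta$, and that the LMIs imply (1). Neither step uses a functional or any of the four inequalities named above. The only PDE estimate needed is the decay of the free heat equation. Feasibility for small delays and large $a$ is also proved directly. The printed statement in [1] has two slips, missing squares on the norms and an omitted smallness assumption on the delay. We prove the statement that the proof in [1] addresses, with a slightly better rate, and show in Remark 1 that both corrections are necessary.

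Section II contains two lemmas, and Section III describes the model. Sections IV and V treat the cases without and with delay. Section VI revisits the example of [1], and Section VII concludes.

**Notations.** We write $\|\cdot\|$ for the norm of $\mathcal L_2(0,2\pi)$, and $\|\phi\|_{\mathcal H^1}^2=\|\phi\|^2+\|\phi'\|^2$. The space $X$ consists of all $\phi\in\mathcal H^1(0,2\pi)$ with $\phi(0)=\phi(2\pi)$. The upright $\mathrm e$ is Euler's number, and the italic $e$ is the deployment error.

## II. Preliminaries

**Lemma 1** (Scalar delay estimate). *Let $K,\delta,\tau_M>0$ satisfy*

$$
\theta:=\tfrac12K^2\tau_M^2\,\mathrm e^{2\delta\tau_M}<1-\frac\delta K,\tag{2}
$$

*and put $\varepsilon=(K-\delta-K\theta)/2>0$. Let $\tau:[0,\infty)\to[0,\tau_M]$ be measurable. Let $m:\mathbb R\to\mathbb R$ be locally absolutely continuous and constant on $(-\infty,0]$, with*

$$
|\dot m(t)+Km(t-\tau(t))|\le F\mathrm e^{-\delta t}\quad\text{for a.e. }t>0.\tag{3}
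$$

*Then $|m(t)|\le M_0\mathrm e^{-\delta t}$ for all $t$, where $M_0=\max\{|m(0)|,\ F\mathrm e^{2\delta\tau_M}/\varepsilon\}$.*

*Proof.* Write $h=\tau_M$, and note that $K^2h^2<2$ by (2). Suppose that $\mathrm e^{\delta t}|m(t)|$ reaches some value $M>M_0$, and let $T>0$ be the first time it does. Replace $m(t)$ by $m(T+t)/m(T)$ and $\tau(t)$ by $\tau(T+t)$. The new function is constant on $(-\infty,-T]$ and satisfies

$$
m(0)=1,\qquad |m(t)|\le \mathrm e^{-\delta t}\quad\text{for }t\le0,\tag{4}
$$

$$
|\dot m(t)+Km(t-\tau(t))|\le\varepsilon\quad\text{for a.e. }t>\max\{-T,-2h\}.\tag{5}
$$

Set $c=(\delta+\varepsilon)/K$, so that $1-c=\theta+\varepsilon/K>0$. We claim that $m$ takes the value $c$ on $[-h,0)$. Otherwise, by continuity, $m\ge c'$ on a neighborhood of $[-h,0]$ for some $c'>c$. Then (5) gives $\dot m\le-\delta'$ a.e. near $0$, where $\delta'=Kc'-\varepsilon>\delta$. Hence $m(t)\ge1+\delta'|t|>\mathrm e^{\delta|t|}$ for $t<0$ close to $0$, contrary to (4).

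Let $-\ell$ be the last time before $0$ at which $m=c$. Then $m\ge c$ on $[-\ell,0]$ and $0<\ell\le h$. Also $\ell\le T$, since $m$ is constant before $-T$. By (4), (5) and this constancy,

$$
|\dot m|\le L:=K\mathrm e^{\delta(2h+\ell)}+\varepsilon\quad\text{a.e. on }[-\ell-h,-\ell].
$$

For $t=-\ell+u$ with $0\le u\le\ell$, the time $t-\tau(t)$ lies in $[-\ell-(h-u),\,0]$. Therefore $m(t-\tau(t))\ge c-L(h-u)$, and (5) gives

$$
\dot m(-\ell+u)\le-\delta+KL(h-u)\quad\text{for a.e. }u\in[0,\ell].
$$

Integrating, and using $\int_0^\ell(h-u)\,du\le h^2/2$ and $K^2h^2<2$, we obtain

$$
\theta+\frac\varepsilon K=1-c\le-\delta\ell+\frac{KLh^2}{2}<-\delta\ell+\theta\mathrm e^{\delta\ell}+\frac\varepsilon K .
$$

Thus $y=\delta\ell$ satisfies $\mathrm e^y-1>y/\theta$. On the other hand, $y/2\le\delta h/2<\delta/K<1-\theta$. Since $n!\ge2^{n-1}$, the exponential series gives

$$
\mathrm e^y-1\le\frac{y}{1-y/2}<\frac y\theta ,
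$$

a contradiction. ∎

**Lemma 2** (Finsler's lemma, semidefinite case). *Let $Q$ and $P\ge0$ be quadratic forms on $\mathbb R^n$. If $Q(\varphi)<0$ for every $\varphi\ne0$ with $P(\varphi)=0$, then $Q-rP$ is negative definite for some $r>0$.*

*Proof.* The compact sets $\{\varphi:|\varphi|=1,\ Q(\varphi)\ge rP(\varphi)\}$, $r=1,2,\dots$, decrease and have empty intersection. Hence one of them is empty. ∎

## III. Problem formulation

We use the model of [1]. The target is a closed $\mathcal C^2$ curve $\gamma:[0,2\pi]\to\mathbb R^3$, and $e(x,t)$ is the position of the agent labeled $x$ minus $\gamma(x)$. The leader has the label $\pi$ and broadcasts its own error. With gains $a,K>0$, the closed loop is

$$
\begin{aligned}
&e_t(x,t)=a\,e_{xx}(x,t)-K\,e(\pi,t-\tau(t)),\qquad t>0,\\
&e(0,t)=e(2\pi,t),\qquad e_x(0,t)=e_x(2\pi,t),\qquad t>0,\\
&e(\cdot,t)=e_0\in X,\qquad t\le0 .
\end{aligned}\tag{6}
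$$

The delay $\tau$ may be any measurable function with values in $[0,\tau_M]$. This includes the delays produced by sampling and transmission in [1]. The three coordinates of $e$ do not interact, so we take $e$ to be scalar.

As in [1], we consider strong solutions. That is, $e$ is continuous in $t$ with values in $X$, the derivatives $e_t$ and $e_{xx}$ are square integrable on bounded time intervals, and (6) holds for a.e. $t$.

The system is *exponentially stable with decay rate $\delta$* if

$$
\|e(\cdot,t)\|_{\mathcal H^1}^2\le C\mathrm e^{-2\delta t}\|e_0\|_{\mathcal H^1}^2,\qquad t\ge0,\tag{7}
$$

with a constant $C$ independent of $e_0$ and of the admissible delay $\tau$.

## IV. PDE-based deployment

The feedback term in (6) does not depend on $x$, so it translates the formation without deforming it. We therefore write $e=m+w$, where

$$
m(t)=\frac1{2\pi}\int_0^{2\pi}e(x,t)\,dx .
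$$

Since $w$ has zero mean,

$$
\|e(\cdot,t)\|_{\mathcal H^1}^2=2\pi\,m(t)^2+\|w(\cdot,t)\|_{\mathcal H^1}^2 .\tag{8}
$$

**Lemma 3.** *Let $a\ge\delta>0$. Every solution of (6) satisfies*

$$
\|w(\cdot,t)\|_{\mathcal H^1}\le\mathrm e^{-\delta t}\|e_0\|_{\mathcal H^1}\quad\text{for all }t\in\mathbb R,\tag{9}
$$

*and its mean $m$ satisfies (3) with $F=\sqrt{2\pi}\,K\mathrm e^{\delta\tau_M}\|e_0\|_{\mathcal H^1}$.*

*Proof.* For $n\ne0$, the $n$th Fourier coefficient of the feedback term vanishes. The $n$th coefficient of $e(\cdot,t)$ is therefore $\mathrm e^{-an^2t}$ times that of $e_0$, and Parseval's identity gives (9) for $t\ge0$. For $t<0$, (9) follows from (8) and $e(\cdot,t)=e_0$.

Averaging (6) over $x$ gives

$$
\dot m(t)+Km(t-\tau(t))=-Kw(\pi,t-\tau(t)).
$$

The function $w(\cdot,t)$ vanishes somewhere, so $|w(\pi,t)|\le\int_0^{2\pi}|w_x|\,dx\le\sqrt{2\pi}\,\|w_x(\cdot,t)\|$. Now (3) follows from (9). ∎

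This already settles the case without delay, for which [1, Theorem 3] assumes $K>\delta$ and $a\ge K^2/(K-\delta)$.

**Theorem 4.** *If $\tau\equiv0$, $K>\delta>0$ and $a\ge\delta$, then (6) is exponentially stable with decay rate $\delta$.*

*Proof.* By Lemma 3, $|\dot m+Km|\le F\mathrm e^{-\delta t}$. Variation of constants gives $|m(t)|\le\big(|m(0)|+F/(K-\delta)\big)\mathrm e^{-\delta t}$. Combine this with (8) and (9). ∎

## V. Network-based deployment

In the presence of a delay, Lemma 1 takes the place of variation of constants.

**Theorem 5.** *If $a,K,\tau_M,\delta>0$ satisfy (1), then (6) is exponentially stable with decay rate $\delta$.*

*Proof.* By (8), $|m(0)|\le\|e_0\|_{\mathcal H^1}$. Lemmas 3 and 1 then give $|m(t)|\le C_1\mathrm e^{-\delta t}\|e_0\|_{\mathcal H^1}$, where $C_1$ depends only on $K,\delta,\tau_M$. Combine this with (8) and (9). ∎

We now turn to the main theorem of [1]. With $\rho=\mathrm e^{-2\delta_0\tau_M}$, its LMIs are

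$$
\delta_0p_3\le p_2,\qquad\Phi\le0,\qquad\begin{bmatrix}r&s\\ s&r\end{bmatrix}\ge0,\tag{10}
$$

where $\Phi$ is the symmetric matrix

$$
\Phi=\begin{bmatrix}
g+2\delta_0p_1-\rho r&p_1-p_2&\rho s&\rho(r-s)-p_2K&p_2K\\
*&\tau_M^2r-2p_3&0&-p_3K&p_3K\\
*&*&-\rho(g+r)&\rho(r-s)&0\\
*&*&*&-2\rho(r-s)-\delta_1p_1&0\\
*&*&*&*&-\delta_1p_3a/4
\end{bmatrix}.
$$

We call (10) *feasible* if it holds for some positive $p_1,p_2,p_3,r,g,s$.

**Theorem 6** (cf. [1, Theorem 4]). *Let $a,K,\tau_M>0$ and $0<\delta_1<2\delta_0$, and let $\delta$ be the positive solution of*

$$
\delta=\delta_0-\tfrac12\delta_1\mathrm e^{2\delta\tau_M}.\tag{11}
$$

*(i) If (10) is feasible, then (6) is exponentially stable with decay rate $\delta$, and even with the larger rate $\mu=\delta_0-\delta_1/2$.*

*(ii) Fix $K>\delta_0>0$. Fix also either $\delta_1\in(0,2\delta_0)$ or $\delta\in(0,\delta_0)$, the other being determined by (11). Then there are $\tau_*,a_*>0$ such that (10) is feasible whenever $0<\tau_M\le\tau_*$ and $a\ge a_*$.*

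*Proof.* For $\varphi=(y,v,z,u,\sigma)^\top$, collecting terms gives

$$
\begin{aligned}
\varphi^\top\Phi\varphi={}&p_1(2yv+2\delta_0y^2-\delta_1u^2)+g(y^2-\rho z^2)+\tau_M^2rv^2\\
&-2(p_2y+p_3v)(v+Ku-K\sigma)-\tfrac14\delta_1p_3a\,\sigma^2\\
&-\rho\big[r(y-u)^2+2s(y-u)(u-z)+r(u-z)^2\big].
\end{aligned}\tag{12}
$$

(i) Apply $\varphi^\top\Phi\varphi\le0$ to the three vectors

$$
(1,-\mu,1,1,1),\qquad(1,-K,1,1,0),\qquad(-1,-K,1,1,0).
$$

In each case the term containing $g$ equals $g(1-\rho)>0$. Dropping it, we get, respectively,

$$
\mu^2\tau_M^2r+2\mu(p_2-\mu p_3)<\tfrac14\delta_1p_3a,\tag{13}
$$

$$
K^2\tau_M^2r-2(K-\mu)p_1<0,\tag{14}
$$

$$
K^2\tau_M^2r+2(K+\mu)p_1<4\rho r.\tag{15}
$$

Since $p_2-\mu p_3\ge(\delta_0-\mu)p_3=\delta_1p_3/2$, inequality (13) gives $a>4\mu$. Inequality (14) gives $K>\mu$. Multiply (14) by $K+\mu$ and (15) by $K-\mu$, and add. The terms with $p_1$ cancel, and division by $2Kr$ leaves

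$$
K^2\tau_M^2<2\rho\Big(1-\frac\mu K\Big).\tag{16}
$$

As $\rho\le\mathrm e^{-2\mu\tau_M}$, both conditions in (1) hold with $\mu$ in place of $\delta$. Theorem 5 gives the decay rate $\mu$, and $\mu>\delta$ by (11).

(ii) In both cases $\delta_1$ is a positive continuous function of $\tau_M\ge0$: it is either constant or equal to $2(\delta_0-\delta)\mathrm e^{-2\delta\tau_M}$. Choose

$$
p_1=K,\qquad p_2=\delta_0,\qquad p_3=1-\frac{\delta_0}K,\qquad g=1,\qquad s=\frac r2 .
$$

For every $r>0$, these numbers are positive and satisfy the first and third conditions in (10).

First take $\tau_M=0$ and $a=r$. Then (12) has the form $Q-rP$, where $Q$ does not depend on $r$ and

$$
P=(y-u)^2+(y-u)(u-z)+(u-z)^2+\tfrac14\delta_1p_3\sigma^2\ge0 .
$$

The form $P$ vanishes exactly when $y=u=z$ and $\sigma=0$. On this subspace,

$$
Q=-\delta_1Ky^2-2p_3v^2,
$$

which is negative definite. By Lemma 2, $\Phi<0$ for some $r>0$. Fix this $r$ and put $a_*=r$. By continuity, $\Phi<0$ still holds for $a=a_*$ and all $\tau_M$ in some interval $[0,\tau_*]$ with $\tau_*>0$. Increasing $a$ only decreases $\Phi_{55}$, so it preserves $\Phi<0$. ∎

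**Remark 1.** The statement printed in [1] needs two corrections, both of which agree with the proof given there.

- The estimate is printed with the factor $\mathrm e^{-2\delta t}$ but without squares on the norms, whereas the proof bounds a quadratic functional and yields (7). The version without squares is false. Choose $\delta<\delta_0<K<2\delta$ and make (10) feasible by part (ii). For $\tau\equiv0$, the solution $e(x,t)=\mathrm e^{-Kt}$ decays more slowly than $\mathrm e^{-2\delta t}$.
- The feasibility claim does not mention that $\tau_M$ must be small, although the abstract and the proof both assume it. A restriction on the delay is necessary, because (16) forces $K\tau_M<\sqrt2$ for every $a$.

**Remark 2.** The condition $a\ge\delta$ in Theorems 4 and 5 cannot be relaxed. The function $\mathrm e^{-at}\sin x$ vanishes at the leader, so it solves (6) with $e_0=\sin x$ for every $K$ and every delay.

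## VI. Numerical example

The example in [1] has $a=10$, $K=1$ and $\tau_M=0.01$, and an LMI solver is used there to certify the decay rate $0.60$. For the same data, (1) holds with $\delta=0.9999$, since $10^{-4}\mathrm e^{0.02}<2\cdot10^{-4}$. No rate above $K=1$ holds for all admissible delays, as the solution $\mathrm e^{-Kt}$ in Remark 1 shows.

If the rate $\delta=0.6$ is sufficient, then (1) allows $K=1$, $a=0.6$ and $\tau_M=0.6$, because $0.36\,\mathrm e^{0.72}<0.74<0.8$. By (13), the LMIs cannot certify this rate unless $a>2.4$.

## VII. Conclusion

The main theorem of [1] follows from the decay of the free heat equation, one scalar delay estimate, and elementary algebra with the LMI matrix. The proof also gives the explicit sufficient condition (1), which holds whenever the LMIs do and is sharp in the diffusion gain. It relies on linear dynamics and on a feedback signal common to all agents, and we make no claim about the nonlinear or multi-leader settings of [6].
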